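# Sharp limits on decreasing the smoothing parameter in a class of neural networks for NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcantara and Chen built steepest-descent neural networks for nonlinear complementarity problems (NCPs) from a family of smoothing functions $\theta$. For each fixed smoothing parameter $r$, their first network is globally asymptotically stable when the mapping $F$ is a $P_0$- and $R_0$-function. We study how fast $r$ can be sent to zero along a prescribed schedule $r(t)$. In dimension $n\ge5$, and for schedules with $t\dot r(t)=O(r(t))$, we prove that all trajectories approach the solution set for every such $C^1$ mapping if and only if
$$\int_0^\infty \theta'\big(R/r(t)\big)^{2n}\,dt=\infty\qquad\text{for all }R>0.$$
If $\theta$, $r$ and $F$ are required to be definable in one o-minimal structure, the exact condition, in every dimension, has $n$ in place of $2n$. For $\theta(u)=u/(1+u)$ and $r(t)=(1+t)^{-\nu}$, the two conditions are $\nu\le1/(4n)$ and $\nu\le1/(2n)$. We also show that no choice of the damping coefficient makes their second network globally convergent, even for monotone problems in one variable.

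*MSC:* 37N40, 65K15, 90C33

*Keywords:* Complementarity problem; Smoothing method; Neural network; Cooling schedule; Lower bound

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a nonnegative vector $x$ such that $F(x)$ is nonnegative and orthogonal to $x$. Optimality conditions and many equilibrium models take this form. The monograph [1] covers the theory and the main algorithms.

Smoothing methods replace the NCP by a differentiable system $\Phi_r(x)=0$ and let $r>0$ tend to zero [2,3]. Haddou and Maheux [4] obtained such systems from a single increasing function $\theta$. A recurring difficulty is the rule for reducing $r$. For Newton methods, $r$ has been treated as an additional unknown [5], and a polynomial path-following rule was recently found for conic programming [6].

Neural networks solve the NCP in continuous time by following the negative gradient of a merit function [7,8]. Alcantara and Chen [9] applied this idea to $\Psi_r=\frac12\|\Phi_r\|^2$. Their first network keeps $r$ fixed and is globally asymptotically stable when $F$ is both a $P_0$- and an $R_0$-function [9, Theorem 4.2]. Its equilibrium is only an approximate solution, so it is run repeatedly with smaller values of $r$. Their second network lets $r$ decay during a single run, under a damping coefficient $\alpha$, but its stability results are local. On the basis of experiments, they suggested that the damping should depend on the iterate, the dimension and $\theta$.

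It is natural to ask how far the global theorem extends to a vanishing parameter. The closest earlier results that we know of concern other systems. Hajek [10] gave a necessary and sufficient condition on the cooling schedule in simulated annealing. Attouch and Cominetti [11] gave conditions under which steepest descent, coupled with an approximation scheme, solves a convex problem. Neither applies to the deterministic, nonconvex flow considered here.

In this paper, we obtain exact conditions for the network $\dot x=-\nabla\Psi_{r(t)}(x)$, with $\theta$ generated as in [9, Theorem 3.1]. An energy estimate shows that global convergence holds if $\theta'(R/r(t))^{2n}$ is nonintegrable for every $R>0$. Our main result is that this condition cannot be weakened when $n\ge5$ and $t\dot r=O(r)$: whenever it fails, the network fails on some $C^1$ mapping of class $P_0$ and $R_0$. For data definable in an o-minimal structure, such as semialgebraic data, the exact exponent is $n$ in every dimension. Thus, when $1-\theta$ decays like a power, the fastest safe power schedule depends on both $n$ and $\theta$. When $1-\theta$ decays exponentially, even a schedule of order $1/\log t$ is too fast.

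Two tools come from elsewhere. We prescribe a Jacobian along a curve using Whitney's extension theorem [12] and the logarithmic cutoff behind the local flexibility principle of Gromov [13] and Bär and Hanke [14]. For definable data, we adapt the method of following points of least slope on level sets [15,16], which was applied to moving sets in [17].

Section 2 fixes the setting, and Section 3 collects estimates for the smoothing functions. Section 4 states the criteria and proves sufficiency. Section 5 contains the two constructions that prove necessity. Section 6 draws consequences for the networks of [9], and Section 7 lists the cases that remain open.

We write $DF$ for the Jacobian of $F$, $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for the unit vectors, and $u_+=\max\{u,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. The relation $p\asymp q$ means $cq\le p\le Cq$.

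## 2. Smoothing approach for NCP

Let $\mathrm{SOL}(F)$ be the set of solutions of
$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.$$
It is the zero set of the natural residual $\min\{x,F(x)\}$, taken componentwise.

**Definition 2.1.** The mapping $F$ is

(i) a *$P_0$-function* if for all $x\ne x'$ there is an index $i$ with $x_i\neq x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$;

(ii) an *$R_0$-function* [2] if every sequence with $\|x^j\|\to\infty$ and
$$\liminf_{j\to\infty}\frac{\min_i x_i^j}{\|x^j\|}\ge0,\qquad\liminf_{j\to\infty}\frac{\min_iF_i(x^j)}{\|x^j\|}\ge0$$
has a subsequence along which $x^j_i\to\infty$ and $F_i(x^j)\to\infty$ for some $i$;

(iii) *admissible* if it is $C^1$ and satisfies (i) and (ii).

A matrix is a $P_0$-matrix ($P$-matrix) if its principal minors are nonnegative (positive). A $C^1$ mapping on $\mathbb R^n$ is a $P_0$-function if and only if its Jacobian is everywhere a $P_0$-matrix [1,18]. For an $R_0$-function, the norm of the natural residual is coercive. Indeed, a bounded residual bounds $x^j$ and $F(x^j)$ from below, and (ii) then excludes $\|x^j\|\to\infty$.

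We use the smoothing functions of [9, Theorem 3.1 and Remark 3.3]. Fix $k\ge1$ and a positive $C^1$ function $\bar f$ on a neighborhood of $[0,1]$. Put $f_0=\bar f(0)$, and define $\theta$ by
$$\theta'=\bar f(\theta)(1-\theta)^k\ \text{ on }[0,\infty),\qquad\theta(u)=f_0u\ \text{ for }u\le0.$$
In the terminology of [9], $\theta\in\mathscr F_1$ if $k=1$ and $\theta\in\mathscr F_2$ if $k>1$. The function $\psi=1-\theta$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and $\theta'$ is positive and locally Lipschitz. For $r>0$, set
$$\phi_r(s,y)=r\psi^{-1}\big(\psi(s/r)+\psi(y/r)\big),$$
$$\Phi_r(x)=\big(\phi_r(x_i,F_i(x))\big)_{i=1}^n,\qquad\Psi_r(x)=\tfrac12\|\Phi_r(x)\|^2.$$

The function $\phi_r(s,\cdot)$ maps $\mathbb R$ increasingly onto $(-\infty,s)$. We have $\phi_r(s,y)<\min\{s,y\}$ and
$$\phi_r(s,y)=y-\frac r{f_0}\psi(s/r)\qquad\text{if }y\le0.\tag{2.1}$$
Writing $\phi=\phi_r(s,y)$, the partial derivatives are
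$$a:=\partial_s\phi=\frac{\theta'(s/r)}{\theta'(\phi/r)},\qquad b:=\partial_y\phi=\frac{\theta'(y/r)}{\theta'(\phi/r)},\qquad r\,\partial_r\phi=\phi-sa-yb.\tag{2.2}$$
Let $a_i,b_i$ be their values at $(x_i,F_i(x))$, and put $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$. Then
$$\nabla\Psi_r(x)=\big(A+B\,DF(x)\big)^T\Phi_r(x).\tag{2.3}$$

## 3. Estimates for the smoothing functions

For $k>1$, put $\gamma=k/(k-1)$. For $u\ge0$, define
$$h(u)=\begin{cases}(1+u)^{-\gamma}&\text{if }k>1,\\ \exp(-\bar f(1)u)&\text{if }k=1.\end{cases}$$

**Lemma 3.1.** *We have $\theta'(u)\asymp h(u_+)$ on $\mathbb R$. Moreover, there is $q\in(0,1)$ such that the following hold for all $s,y\in\mathbb R$ and $r>0$, with constants depending only on $\theta$.*

(i) *$0<a,b\le C$, $\;a+b\ge c$, and $a\ge c\,h(s_+/r)$.*

(ii) *$|\min\{s,y\}|\le C(|\phi|+r)$ and $|\phi|\le C(|s|+|y|+r)$.*

(iii) *If $s\ge2$ and $\phi\le1$, then $a\le C(h(1/r)+\phi_+)$.*

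(iv) *$|\partial_r\phi|\le C(1+\phi_+/r)^{1-q}$.*

**Proof.** As in [9, Lemma 3.1], integration gives, for $u\ge0$,
$$\int_0^u\bar f(\theta(z))\,dz=\begin{cases}(\gamma-1)\big(\psi(u)^{1-k}-1\big)&\text{if }k>1,\\-\log\psi(u)&\text{if }k=1.\end{cases}\tag{3.1}$$
For $k>1$, it follows that $\psi(u)\asymp(1+u)^{1-\gamma}$. For $k=1$, the function $\psi$ decays exponentially and $\bar f(\theta)=\bar f(1)+O(\psi)$, so $-\log\psi(u)=\bar f(1)u+O(1)$. In both cases $\theta'(u)\asymp\min\{1,\psi(u)\}^k\asymp h(u_+)$ on $\mathbb R$.

The first and last bounds in (i) now follow from (2.2) and $\phi<\min\{s,y\}$. If $s\le y$, then $\psi(\phi/r)\le2\psi(s/r)$, so $a\ge c$. By symmetry, $a+b\ge c$ always.

For (ii), let $m=\min\{s,y\}$. If $m\le0$, then $|m|\le|\phi|$. If $m>0$, then
$$\phi\ge cm+\phi_r(s-m,y-m)\ge cm+\phi_r(0,0)=cm-r/f_0.$$
The second bound follows from $a,b\le C$ and the value of $\phi_r(0,0)$.

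For (iii), use $a\le C\big((r+\phi_+)/(r+s)\big)^\gamma$ if $k>1$, and $a\le Ch((s-\phi_+)/r)$ if $k=1$.

For (iv), put $V(u)=u\theta'(u)$ and $(u_1,u_2,u_3)=(s,y,\phi)/r$. By (2.2),
$$\theta'(u_3)\,\partial_r\phi=V(u_3)-V(u_1)-V(u_2).\tag{3.2}$$
Since $\psi(u_3)=\psi(u_1)+\psi(u_2)$, we may add any multiple of $\psi$ to $V$ in (3.2). The function $V+\psi$ is bounded on $\mathbb R$, which settles the case $u_3\le0$.

Suppose $u_3>0$, and recall that $u_1,u_2>u_3$. If $k=1$, then $V=-\psi\log\psi+O(\psi)$ on $[0,\infty)$. Hence (3.2) is $O(\psi(u_3))$, and $\partial_r\phi$ is bounded. If $k>1$, take $q=\min\{\gamma-1,1/2\}$. By (3.1),
$$V(u)-(\gamma-1)\psi(u)=\psi(u)^k\Big(1-\gamma+\int_0^u\big[\bar f(\theta(u))-\bar f(\theta(z))\big]dz\Big).$$
The integrand is $O((1+z)^{-q})$, so this expression is $O((1+u)^{1-q-\gamma})$. This bound decreases in $u$, and (iv) follows. □

## 4. Smoothed neural networks with a schedule

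**Definition 4.1.** A *schedule* is a nonincreasing $C^1$ function $r:[0,\infty)\to(0,\infty)$ that tends to zero. It is *regular* if $t|\dot r(t)|\le Cr(t)$. It satisfies *condition $(C_m)$* if
$$\int_0^\infty\theta'\big(R/r(t)\big)^m\,dt=\infty\qquad\text{for every }R>0.$$

For $k>1$, Lemma 3.1 shows that $(C_m)$ is equivalent to $\int_0^\infty r^{m\gamma}dt=\infty$. For $k=1$, it is equivalent to $\int_0^\infty e^{-R/r}dt=\infty$ for all $R>0$, and so does not depend on $m$.

We consider the network
$$\frac{dx}{dt}=-\nabla\Psi_{r(t)}(x),\qquad x(0)=x^0.\tag{NN}$$
We omit the time-scaling factor of [9], since a linear change of time does not affect $(C_m)$. The network is *globally convergent for $F$* if every maximal solution, from every $x^0$, exists on $[0,\infty)$ and satisfies $\operatorname{dist}(x(t),\mathrm{SOL}(F))\to0$.

The second half of our theorem uses o-minimal structures on the real field [19]. Semialgebraic functions are definable in every such structure. Functions built from them with $\exp$ and $\log$ are definable in the o-minimal structure $\mathbb R_{\exp}$ [20].

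**Theorem 4.1.** *Let $\theta$ be as in Section 2, and let $r$ be a schedule.*

(i) *Suppose that $n\ge5$ and $r$ is regular. Then (NN) is globally convergent for every admissible $F:\mathbb R^n\to\mathbb R^n$ if and only if $(C_{2n})$ holds. The "if" part holds for all $n$ and all schedules.*

(ii) *Let $n\ge1$, and fix an o-minimal structure in which $\theta$ and $r$ are definable. Then (NN) is globally convergent for every definable admissible $F:\mathbb R^n\to\mathbb R^n$ if and only if $(C_n)$ holds.*

Necessity is proved in Section 5. For sufficiency in (ii), we first need a lemma in the manner of [15–17]. It uses three standard facts from [19]:

- A definable family of nonempty sets has a definable selection.
- A definable real function of $t$ is $C^1$ and monotone for large $t$.
- A definable planar set can be partitioned into finitely many $C^1$ cells, compatible with finitely many given definable sets, on which a given definable mapping is $C^1$.

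**Lemma 4.1.** *Let $E(x,t)$ be definable and $C^1$ on $\mathbb R^n\times(0,\infty)$, and put $G=\|\nabla_xE\|$. Let $K\subset\{\|x\|\le R\}\times[1,\infty)$ be definable, with a compact section for each $t$. Suppose that $G(x,t)\ge m(t)>0$ on $K$, where $m$ is continuous and $\int_1^\infty m\,dt=\infty$. Then no solution of $\dot x=-\nabla_xE(x,t)$ satisfies $(x(t),t)\in K$ for all large $t$.*

**Proof.** Suppose that a definable subset of $K$ contains points with arbitrarily large $t$. By selection, it contains a definable curve $(p(t),t)$ for all large $t$. The coordinates of $p$ are bounded and eventually monotone, so $\|\dot p\|$ is integrable at infinity. Since $G(p(t),t)$ is not, o-minimality gives
$$\|\dot p(t)\|\le\tfrac14G(p(t),t)\qquad\text{for all large }t.\tag{4.1}$$

On the set $D=\{(t,E(x,t)):(x,t)\in K\}$, select definably a minimizer $\xi(t,v)$ of $G(\cdot,t)$ on $\{x:(x,t)\in K,\ E(x,t)=v\}$. For large $t$, the set $D$ is a finite disjoint union of graphs of $C^1$ functions $v_j(t)$ and open bands. We may assume that on each band $\xi$ is $C^1$ and each $\partial_v\xi_i$ has constant sign $s_i$.

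Assume that a solution $x(t)$ stays in $K$. We claim that for large $t$, every point of $K$ with $E=v_j(t)$ satisfies $\partial_tE-G^2<\dot v_j$. Otherwise, a curve of exceptions would give, by (4.1),
$$\dot v_j=\partial_tE+\langle\nabla_xE,\dot p\rangle\ge\partial_tE-\tfrac14G^2>\partial_tE-G^2,$$
a contradiction. Thus $E(x(t),t)-v_j(t)$ has negative derivative at every large zero, and so has at most one such zero. Consequently $(t,E(x(t),t))$ eventually stays in one band.

On that band, let $W=\sum_is_i\xi_i$, and put $U(x,t)=W(t,E(x,t))$. The function $U$ is bounded, and $\partial_vW\ge\|\partial_v\xi\|$. Differentiating $E(\xi(t,v),t)=v$ in $v$ and using minimality gives $G\,\partial_vW\ge1$ at all points of $K$ over the band. For large $t$, these points satisfy
$$\partial_tU-G^2\,\partial_vW\le-\tfrac12G.\tag{4.2}$$
Indeed, along a curve of exceptions, (4.1) would give
$$\frac d{dt}U(p(t),t)\ge\partial_tU-\tfrac14G^2\partial_vW>\tfrac34G^2\partial_vW-\tfrac12G\ge\tfrac14m(t),$$
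which is impossible for bounded $U$. The left side of (4.2) is the derivative of $U$ along $x(t)$. Hence $U(x(t),t)\to-\infty$, again a contradiction. □

**Proof of sufficiency in Theorem 4.1.** Let $x(t)$ be a solution, and put $\mathcal E(t)=\Psi_{r(t)}(x(t))$. The function $\iota=|\dot r|\,r^{q-1}$ is integrable on $[0,\infty)$. By Lemma 3.1(iv),
$$\big|\dot{\mathcal E}+\|\dot x\|^2\big|\le C\iota\,(1+\mathcal E).$$
Gronwall's inequality bounds $\mathcal E$. By Lemma 3.1(ii) and coercivity of the natural residual, $x(t)$ stays in a ball $\|x\|\le R$ and exists for all time. It follows that $\int_0^\infty\|\dot x\|^2dt<\infty$ and that $\mathcal E$ has a limit $\mathcal E_\infty$.

Since $B\,DF$ is a $P_0$-matrix, expansion in principal minors gives $\det(A+B\,DF)\ge\prod_ia_i$, as in [9, Theorem 4.1]. On the ball, $A+B\,DF$ is bounded and $a_i\ge c\,h(R/r)$. Therefore
$$\|\nabla\Psi_r(x)\|\ge c\,h(R/r)^n\,\|\Phi_r(x)\|\qquad(\|x\|\le R).\tag{4.3}$$

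Suppose that $\mathcal E_\infty>0$. Then (4.3) gives $\int_0^\infty h(R/r)^{2n}dt<\infty$, contrary to $(C_{2n})$. In case (ii), we instead contradict Lemma 4.1, applied to $E(x,t)=\Psi_{r(t)}(x)$ and
$$K=\{(x,t):\|x\|\le R,\ t\ge1,\ E(x,t)\ge\mathcal E_\infty/2\}.$$
Thus $\mathcal E_\infty=0$. By Lemma 3.1(ii), every accumulation point of $x(t)$ solves the NCP. □

**Remark 4.1.** The dependence on $n$ disappears for monotone $F$. In that case (2.3) gives, on the ball,
$$\langle B\Phi_r,\nabla\Psi_r\rangle\ge\langle B\Phi_r,A\Phi_r\rangle\ge c\,h(R/r)\|B\Phi_r\|^2.$$
This bounds $\|B\Phi_r\|$, and then $\|A\Phi_r\|$, by $C\|\nabla\Psi_r\|/h(R/r)$. Since $a_i+b_i\ge c$, inequality (4.3) holds with exponent $1$. So $(C_2)$ suffices for monotone admissible mappings, and $(C_1)$ suffices if the data are also definable.

## 5. Mappings that defeat faster schedules

Both constructions use the function
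$$g(s)=\sqrt{1+(s-4)_+^2}-1.$$
It is nondecreasing and semialgebraic, vanishes for $s\le4$, and has a bounded Lipschitz derivative. Also, $g(s)/s\to1$ as $s\to\infty$.

The mappings below have bounded Jacobians, so $\|\nabla\Psi_{r(t)}(x)\|\le C(1+\|x\|)$. A solution on $[t_0,\infty)$ therefore extends back to time $0$, and we may start at any late time.

### 5.1. The first construction

Consider
$$F_1(x)=g(x_1)-1,\qquad F_i(x)=g(x_i)+x_{i-1}-3\quad(2\le i\le n).\tag{5.1}$$
Its Jacobian is triangular with nonnegative diagonal. If $\|x^j\|\to\infty$ and $x^j/\|x^j\|\to u\ge0$, then $x_i^j$ and $F_i(x^j)$ tend to infinity whenever $u_i>0$. Thus $F$ is admissible. Solving one coordinate at a time shows that the NCP has a unique solution, whose first coordinate is $4+\sqrt3$.

**Theorem 5.1.** *Let $n\ge1$, and let $r$ be any schedule that violates $(C_n)$. Then there is $R>0$ such that, for the mapping $RF(\cdot/R)$ with $F$ given by (5.1), the solutions of (NN) from a nonempty open set of initial points eventually stay a positive distance from the NCP solution. If $k>1$, we can take $R=1$.*

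**Proof.** If $x(t)$ solves (NN) for $F$ and the schedule $r/R$, then $Rx(t)$ solves it for $RF(\cdot/R)$ and $r$. We may therefore assume that $\mu(t)=h(1/r(t))$ belongs to $L^n(0,\infty)$. No rescaling is needed when $k>1$.

Write $\Phi_i$ for the components of $\Phi_{r(t)}(x(t))$, and put $S_j=\sum_{i\ge j}|\Phi_i|$ and $\bar x=(3,\dots,3)$. Fix a small $\delta>0$. For large $t_0$ and all $x(t_0)$ in a neighborhood of $\bar x$, each of
$$\|x(t_0)-\bar x\|,\quad S_2(t_0),\quad r(t_0),\quad\mu(t_0),\quad\|\mu\|_{L^n(t_0,\infty)},\quad\|\iota\|_{L^1(t_0,\infty)}$$
is less than $\delta$, where $\iota=|\dot r|r^{q-1}$. Let $[t_0,t_1)$ be the maximal interval on which $x\in(2,4)^n$ and $S_2<\sqrt\delta$. Norms below are taken on this interval, and constants do not depend on $\delta$, $t_0$ or $t_1$.

On this interval $-C\le\Phi_1<0$. Lemma 3.1 gives
$$a_1\le C\mu,\qquad a_i\le C(\mu+S_2),\qquad a_i^2+b_i^2\ge c.$$
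Omitting terms with index $n+1$, the network is $\dot x_i=-a_i\Phi_i-b_{i+1}\Phi_{i+1}$. Hence, for $i\ge2$,
$$\dot\Phi_i=-(a_i^2+b_i^2)\Phi_i-a_ib_{i+1}\Phi_{i+1}-b_ia_{i-1}\Phi_{i-1}+O(\iota).$$
Sum the resulting inequalities for $|\Phi_i|$ over $i\ge j$, and absorb the terms with small coefficients. We get, almost everywhere,
$$\dot S_j\le-cS_j+Ca_{j-1}|\Phi_{j-1}|+C\iota\qquad(2\le j\le n).\tag{5.2}$$

We integrate (5.2) and apply Young's convolution inequality. For $j=2$, this gives $\|S_2\|_\infty+\|S_2\|_n\le C\delta$, and hence $\|a_i\|_n\le C\delta$ for all $i$. For $j\ge3$, Hölder's inequality and induction give
$$\|S_j\|_{n/(j-1)}\le C\delta+C\|a_{j-1}\|_n\|S_{j-1}\|_{n/(j-2)}\le C\delta.$$
Therefore
$$\int_{t_0}^{t_1}|\dot x_n|\,dt\le\|a_n\|_n\|S_n\|_{n/(n-1)}\le C\delta.$$
For $n=1$, the same bound follows directly from $|\dot x_1|\le C\mu$.

For $i\ge2$, Lemma 3.1(ii) gives $|x_{i-1}-3|=|\min\{x_i,F_i(x)\}|\le C\delta$. Thus $\|x-\bar x\|+S_2\le C\delta$ throughout the interval, and $t_1=\infty$ if $\delta$ is small.

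Finally, the vector field is locally Lipschitz in $x$ with linear growth. The flow from time $0$ to $t_0$ is therefore a homeomorphism of $\mathbb R^n$, and the preimage of our neighborhood is the required open set. □

This proves necessity in Theorem 4.1(ii). When $k=1$, conditions $(C_n)$ and $(C_{2n})$ coincide, so it also proves necessity in Theorem 4.1(i), for every $n$ and every schedule.

### 5.2. The second construction

The following result completes the proof of Theorem 4.1.

**Theorem 5.2.** *Let $k>1$ and $n\ge5$, and let $r$ be a regular schedule with $\int_0^\infty r^{2n\gamma}dt<\infty$. Then there is an admissible $F:\mathbb R^n\to\mathbb R^n$ such that the NCP has a unique solution, but some solution of (NN) converges to a point $\bar x$ with $F_1(\bar x)\le-1/2$.*

We will prescribe the trajectory and then build the mapping around it. The first $n-1$ residuals will have sizes $1,\ell,\dots,\ell^{n-2}$ for a small function $\ell(t)$. The last residual will oscillate with amplitude $\ell^{n-1}$, so that $x_n$ moves back and forth at a speed of roughly $\ell^n$ for most of the time. The coordinates $x_2,x_3$ drive this oscillation, $x_{n-1}$ carries the motion while the last residual changes sign, and $x_1$ records the time.

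The next lemma lets us change a Jacobian along a curve without changing the values there. It is a first-order case of local flexibility [13,14], and we prove the form that we need.

**Lemma 5.1.** *Let $I=(s_0,3)$ and $s_1\in I$. Let $\Gamma:I\to\mathbb R^n$ be $C^1$ with $\Gamma_1(s)=s$. Let $N:I\to\mathbb R^{n\times n}$ and $\epsilon:I\to(0,1)$ be continuous, with $N(s)\Gamma'(s)=0$. Then there is a $C^1$ mapping $H:\{x_1<3\}\to\mathbb R^n$ such that:*

(i) *$H(\Gamma(s))=0$ and $DH(\Gamma(s))=N(s)$ for $s\ge s_1$;*

(ii) *if $x$ lies in the support of $H$, then $s=x_1\in I$ and, for some $\chi\in[0,1]$,*
$$\max\big\{\|x-\Gamma(s)\|,\ \|H(x)\|,\ \|DH(x)-\chi N(s)\|\big\}\le\epsilon(s).$$

**Proof.** The curve is relatively closed in $I\times\mathbb R^{n-1}$. Uniformly on compact subintervals,
$$N(s)(\Gamma(s')-\Gamma(s))=o(\|\Gamma(s')-\Gamma(s)\|).$$
This is the compatibility condition in Whitney's $C^1$ extension theorem [12] for the values $0$ and the derivatives $N$. Hence there is a $C^1$ mapping $H_0$ on $I\times\mathbb R^{n-1}$ with $H_0=0$ and $DH_0=N$ on the curve.

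Choose a locally finite family of smooth functions $p_j\ge0$, $j\ge1$, with compact supports in $I$. We require their sum to be at most $1$, to vanish near $s_0$, and to equal $1$ on $[s_1,3)$. Since $\int_0^1du/u=\infty$, for any $\epsilon_j>0$ there is a smooth $\chi_j:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\epsilon_j,\infty)$, and satisfies $|u\chi_j'(u)|\le\epsilon_j$. Put
$$\varrho(x)=\|x-\Gamma(x_1)\|,\qquad\chi(x)=\sum_jp_j(x_1)\chi_j(\varrho(x)),\qquad H=\chi H_0,$$
and extend $H$ by zero for $x_1\le s_0$. Then $DH=\chi DH_0+H_0\nabla\chi^T$, which gives (i).

For $x_1\in\operatorname{supp}p_j$ and $0<\varrho\le1$, we have $\|H_0\|\le C_j\varrho$ and $\|\nabla\varrho\|\le C_j$. So the $j$th term contributes at most $C_j'\epsilon_j$ to $H$ and to $H_0\nabla\chi^T$, with $C_j'$ independent of $\epsilon_j$. Choose $\epsilon_j$ so that this is at most $2^{-j-1}\epsilon$ on $\operatorname{supp}p_j$. Decrease it further so that $\varrho$ and $\|DH_0(x)-N(x_1)\|$ are at most $\epsilon(x_1)/2$ on the support of that term. Then (ii) holds. □

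**Proof of Theorem 5.2.** All asymptotic statements refer to $t\to\infty$.

*Step 1: the scales.* For $t\ge1$, define
$$\mu=r^\gamma+t^{-1/(2n-1)},\qquad\eta=\Big(\int_t^\infty\mu^{2n}\Big)^{1/(8n)},\qquad\ell=\frac\mu{\eta^3},\qquad\delta=\eta^2\ell.$$
Regularity gives $t|\dot\mu|\le C\mu$. Integrating over $[t,2t]$, we find $\eta^{8n}\ge ct\mu^{2n}\ge c\mu$. Also, $1/t\le\mu^{2n-1}$ and $\ell^{2n}=-4\frac d{dt}\eta^{2n}$. Thus $\eta\to0$ and, for large $t$,
$$\ell=O(\eta^{7n}),\quad r^\gamma\le\eta\delta,\quad\frac\ell t\le\eta^4\ell^{2n},\quad\frac{|\dot\eta|}\eta+\frac{|\dot\ell|}\ell=O\Big(\frac1t\Big),\quad\int_1^\infty\ell^{2n}dt<\infty.\tag{5.3}$$

*Step 2: the curve.* Fix a smooth $\pi$-periodic function $\beta\ge0$, not identically zero, that vanishes where $|\sin\omega|\le1/2$. Then $\kappa(\omega)=-\int_0^\omega\beta(u)\sin u\,du$ is $2\pi$-periodic. Define a phase $\omega(t)$, with $\omega(1)=0$, by
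$$\dot\omega=\frac{\eta^3}{\tau^2},\qquad\tau=1+\frac{\beta(\omega)}\ell,$$
and put
$$\sigma=\frac{\eta\ell^{n-1}}\tau,\qquad\lambda=\frac{\ell^{n-1}}{\eta^2}.$$
Then $1\le\tau\le C/\ell$, $\;c\eta\ell^n\le\sigma\le\eta\ell^{n-1}$, and $\lambda\dot\omega=\sigma/\tau$.

We claim that
$$\int_1^\infty\frac{\sigma^2}\eta\,dt<\infty.\tag{5.4}$$
On $[t,2t]$, the functions $\eta$ and $\ell$ vary by bounded factors, and $\dot\omega\ge c\eta^3\ell^2$. Since $t\eta^3\ell^2\to\infty$, a full turn of $\omega$ that starts at a large time $t$ ends before $2t$. Its duration is $\int\tau^2\eta^{-3}d\omega\ge c\eta^{-3}\ell^{-2}$. The integral of $\sigma^2/\eta=\eta^{-2}\ell^{2n-2}\dot\omega$ over this turn is $O(\eta^{-2}\ell^{2n-2})$. It is therefore at most a constant times the integral of $\ell^{2n}$ over the turn. Summing over turns proves (5.4).

Let $\bar x=(3,\dots,3)$ and $X(t)=\bar x+\xi(t)$, where
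$$\xi_1=-\int_t^\infty\frac{\sigma^2}\eta,\qquad\xi_2=\lambda\sin\omega-\ell\xi_n,\qquad\xi_3=\lambda\cos\omega,$$
$$\xi_{n-1}=\lambda\sin2\omega,\qquad\xi_n=\lambda\Big(\cos\omega+\frac{\kappa(\omega)}\ell\Big),$$
and all other coordinates of $\xi$ are zero. The five indices are distinct because $n\ge5$. We have $\xi_j=O(\lambda)$ for $2\le j<n$, and $\xi_j=o(\ell^2)$ for all $j\ge2$. In particular, $X(t)\to\bar x$.

Put $w=\dot X$. For $j\ge2$, the time derivative of $\xi_j$ at fixed $\omega$ is $O(\ell^2/t)=O(\ell^{2n})=o(\sigma/\tau)$. Moreover,
$$\partial_\omega(\xi_2,\xi_3)=\lambda\big(\cos\omega+(\ell+\beta)\sin\omega,\,-\sin\omega\big),\qquad\partial_\omega\xi_n=-\lambda\tau\sin\omega.$$
Hence
$$\begin{gathered}w_1=\sigma^2/\eta,\qquad\|(w_2,w_3)\|\asymp\sigma/\tau,\\ w_{n-1}=(\sigma/\tau)\big(2\cos2\omega+o(1)\big),\qquad w_n=-\sigma\sin\omega+O(\ell^{2n}).\end{gathered}\tag{5.5}$$
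At each time, $|\sin\omega|\ge1/2$ or $\tau=1$. Therefore $\|w\|\asymp\sigma$.

*Step 3: the residuals with index at least two.* For $\zeta=(\zeta_2,\dots,\zeta_n)$ with $|\zeta_j|\le2\ell^2$, define
$$\begin{aligned}v_2(t,\zeta)&=-\ell+\delta\zeta_2,\\v_j(t,\zeta)&=-\ell^{j-1}+\delta\zeta_j-\eta^2\zeta_{j-1}\qquad(3\le j\le n-1),\\v_n(t,\zeta)&=\delta\zeta_n+\eta^2\zeta_2.\end{aligned}$$
For large $t$, we have $v_j=O(\ell)$ and $v_j\le\ell^2$. Define the $C^1$ functions $Y_j(t,\zeta)$ implicitly by
$$\phi_{r(t)}(3+\zeta_j,Y_j)=v_j(t,\zeta).$$

By Lemma 3.1 and (5.3), at every point with $s\ge2$ and $\phi\le\ell^2$,
$$a=O(r^\gamma+\ell^2)=o(\delta),\qquad b\asymp1.\tag{5.6}$$
Since $\phi_r(3+\zeta_j,0)=O(r^\gamma)$ by (2.1), it follows that $Y_j=O(\ell)$. Then (2.2) and regularity give $\dot r\,\partial_r\phi=O(\ell/t)$ at $(3+\zeta_j,Y_j)$. Consequently, uniformly in $\zeta$:

- $\partial_tY_j=O(\ell/t)$;
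- the matrix $(\partial Y_j/\partial\zeta_i)$ is lower triangular, has positive diagonal entries $(\delta-a_j)/b_j$, and has norm $O(\eta^2)$.

From now on, $v_j$ denotes the value at $\zeta=(\xi_2,\dots,\xi_n)$, and $y_j(t)$ the corresponding value of $Y_j$. Then
$$v_j=-\ell^{j-1}+O(\ell^{n-1})\quad(2\le j<n),\qquad v_n=\ell^{n-1}\sin\omega.\tag{5.7}$$
Put $D_i=\sum_{j\ge2}v_j\,\partial v_j/\partial\zeta_i$. For $2\le i\le n-2$, the leading terms of $\delta v_i-\eta^2v_{i+1}$ cancel. Also, $D_{n-1}=\delta v_{n-1}$ and $D_n=\delta v_n$. Thus
$$D_i=O(\eta^2\ell^{n-1})\quad(2\le i<n),\qquad D_n=O(\eta^2\ell^n).\tag{5.8}$$
By (5.5), $\sum_{i\ge2}D_iw_i=O(\eta\sigma^2)$. Differentiating the equations that define $y_j$, we obtain
$$Q:=\|w\|^2+\sum_{j\ge2}v_j(a_jw_j+b_j\dot y_j)=\|w\|^2+\sum_{i\ge2}D_iw_i+O(\ell^2/t)\asymp\sigma^2.$$

*Step 4: the first residual.* For a large $t_0$, solve
$$\dot y_1=-a_1w_1-\frac Q{v_1},\qquad y_1(t_0)=-1,\qquad\text{where }v_1=\phi_r(X_1,y_1).$$
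While $y_1\in[-1,-1/2]$, formula (2.1) gives $v_1=y_1+o(1)$, $b_1=1$ and $a_1=O(r^\gamma)$. Hence $a_1w_1=o(\sigma^2)$ and $\dot y_1\asymp\sigma^2$. By (5.4), if $t_0$ is large, then $y_1$ exists for all $t\ge t_0$ and increases to a limit $y_\infty\le-1/2$. By construction,
$$\sum_{j=1}^nv_j(a_jw_j+b_j\dot y_j)=-\|w\|^2.\tag{5.9}$$

*Step 5: a triangular mapping with these values.* Since $w_1>0$, there is a nondecreasing $C^1$ function $T:(-\infty,3)\to[t_0,\infty)$, constant near $-\infty$, with $T(X_1(t))=t$ for $t\ge t_0+1$. Fix a smooth nondecreasing $S:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and whose derivative has compact support. For $x_1<3$, put
$$t=T(x_1),\qquad\zeta_i=\ell(t)^2\,S\Big(\frac{x_i-3}{\ell(t)^2}\Big),\qquad F^0(x)=\big(y_1(t),Y_2(t,\zeta),\dots,Y_n(t,\zeta)\big).$$
Then $F^0(X(t))=y(t)$ for large $t$, and $DF^0$ is lower triangular with nonnegative diagonal. As $x_1\nearrow3$, uniformly in the other coordinates,
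$$\partial_1F^0_1=\frac{\dot y_1}{w_1}\asymp\eta,\qquad\partial_1F_j^0=O\Big(\frac\ell{tw_1}\Big)=O(\eta^3),\qquad\partial_iF_j^0=O(\eta^2)\quad(i,j\ge2).$$
Setting $F^0=(y_\infty,0,\dots,0)$ for $x_1\ge3$ therefore gives a bounded $C^1$ mapping on $\mathbb R^n$ with bounded Jacobian.

Let $J^0=A+B\,DF^0(X(t))$. For $i,j\ge2$, we have $J^0_{ji}=\partial v_j/\partial\zeta_i$ and $J^0_{1i}=0$. Equation (5.9) says that
$$v^TJ^0w=-\|w\|^2.\tag{5.10}$$

*Step 6: the required Jacobian.* We construct a continuous matrix $J(t)$ with
$$Jw=J^0w,\qquad J^Tv=-w.\tag{5.11}$$
First we find continuous functions $m_1,m_2$ such that
$$m_1v_{n-1}+m_2v_n=-w_{n-1},\qquad\delta\le m_1=O(\ell),\qquad m_2=O(\eta).\tag{5.12}$$
Where $|\sin\omega|\le1/2$, we have $\tau=1$ and $w_{n-1}\asymp\eta\ell^{n-1}$. There we can take $m_2=0$ and $m_1=-w_{n-1}/v_{n-1}\asymp\eta\ell$. Where $|\sin\omega|\ge1/4$, we can take $m_1=\delta$ and $m_2=-(w_{n-1}+\delta v_{n-1})/v_n$. A partition of unity in $\omega$ joins the two choices and preserves (5.12).

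Obtain $L$ from $J^0$ by replacing four entries:
$$L_{21}=-\eta^2,\qquad L_{n-1,n-1}=m_1,\qquad L_{n,n-1}=m_2,\qquad L_{nn}=\eta/\tau.$$
Let $w^\dagger=(w_2e_2+w_3e_3)^T/(w_2^2+w_3^2)$, so that $w^\dagger w=1$ and $\|w^\dagger\|\asymp\tau/\sigma$. Define the rows of $J$ by
$$J_{j\cdot}=L_{j\cdot}+\big((J^0-L)w\big)_j\,w^\dagger\quad(j\ge2),\qquad J_{1\cdot}=-\frac1{v_1}\Big(w^T+\sum_{j\ge2}v_jJ_{j\cdot}\Big).$$
Then $J^Tv=-w$, and $(Jw)_j=(J^0w)_j$ for $j\ge2$. By (5.10) and $v_1\ne0$, the latter equality also holds for $j=1$. This proves (5.11).

We now estimate $J$. For $j\ge2$, the correction $J_{j\cdot}-L_{j\cdot}$ is supported in columns $2$ and $3$. By (5.5), it is $O(\ell^{n-1})$ for $j=2$, $O(\ell)$ for $j=n-1$, $O(\eta)$ for $j=n$, and zero otherwise. In each case, its product with $v_j$ is $O(\ell^{n-1})$. Using (5.5), (5.7), (5.8) and (5.12), we find for the first row
$$\begin{aligned}|v_1|J_{11}&=w_1-\eta^2v_2+O(\ell^2)=\delta(1+o(1)),\\|v_1|J_{1i}&=w_i+D_i+O(\ell^{n-1})=O(\ell^{n-1})\qquad(2\le i\le n-2),\\|v_1|J_{1,n-1}&=w_{n-1}+m_1v_{n-1}+m_2v_n=0,\\|v_1|J_{1n}&=w_n+\sigma\sin\omega=O(\ell^{2n}).\end{aligned}$$
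The only other entry above the diagonal that can be nonzero is $J_{23}=O(\ell^{n-1})$. By (5.3), $\ell^{n-1}=o(\delta^{n-2})$ and $\ell^{2n}=o(\delta^n)$. Also, $A=o(\delta)$ and $\delta=o(\eta/\tau)$.

It follows that, for large $t$, every convex combination $Z$ of $J^0-A$ and $J-A$ satisfies, uniformly,
$$Z_{ii}\ge\delta/2,\qquad Z_{ij}=o(1)\quad(i>j),\qquad Z_{ij}=o(\delta^{j-i+1})\quad(i<j).$$
The matrix $(\delta^{i-j}Z_{ij})$ has the same principal minors as $Z$, and its off-diagonal entries are $o(\delta)$. It is strictly diagonally dominant with positive diagonal, so $Z$ is a $P$-matrix.

Put $M=B^{-1}(J-A)$. We have shown that, for large $t$, the segment from $DF^0(X(t))$ to $M(t)$ consists of $P$-matrices. Moreover, $Mw=DF^0(X)w$ and $M(t)\to0$.

*Step 7: the mapping $F$.* Apply Lemma 5.1 with $s_0$ close to $3$, $\Gamma=X\circ T$, and
$$N(s)=M(T(s))-DF^0(\Gamma(s)).$$
The $P$-matrices form an open set, so we can choose $\epsilon(s)\le1/4$ small enough that $DF^0+DH$ is a $P$-matrix on the support of $H$. We also require $\epsilon(s)\to0$ as $s\nearrow3$. Since $N(s)\to0$, the extension of $H$ by zero is $C^1$ on $\mathbb R^n$. Its support is compact and lies in $(-\infty,4)^n$. Define
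$$F(x)=F^0(x)+H(x)+\big(g(x_1),\ g(x_1)+g(x_2),\ \dots,\ g(x_1)+g(x_n)\big).$$

On the support of $H$, the Jacobian $DF$ is a $P$-matrix. Elsewhere it is triangular with nonnegative diagonal. Hence $F$ is a $P_0$-function. Since $F_i(x)\ge g(x_i)-C$, it is also an $R_0$-function.

For $x_1\le4$, we have $F_1\le-1/4$. For $x_1>4$, we have $F_1=y_\infty+g(x_1)$ and $F_j>0$ for $j\ge2$. So the NCP has exactly one solution.

Finally, for large $t$, we have $F(X(t))=y(t)$ and $DF(X(t))=M(t)$. By (2.3) and (5.11),
$$\nabla\Psi_{r(t)}(X(t))=J^Tv=-\dot X(t).$$
Thus $X$ solves the network equation for large $t$, and it extends back to time $0$. It converges to $\bar x$, where $F_1(\bar x)=y_\infty\le-1/2$. □

## 6. Consequences for the networks

Table 1 applies Theorem 4.1 to the five functions in [9, Table 1]. These functions and the listed schedules are definable in $\mathbb R_{\exp}$, and the schedules are regular.

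**Table 1.** Exact ranges of $\nu>0$ for global convergence on a whole class of admissible mappings.

| $\theta(u)$ for $u\ge0$ | $k$ | $r(t)$ | All $F$ ($n\ge5$) | Definable $F$ ($n\ge1$) |
|---|---|---|---|---|
| $1-e^{-u}$, $\ \tanh u$ | $1$ | $(\log(e+t))^{-\nu}$ | $\nu<1$ | $\nu<1$ |
| $\frac u{1+u}$ | $2$ | $(1+t)^{-\nu}$ | $\nu\le\frac1{4n}$ | $\nu\le\frac1{2n}$ |
| $\frac{u^2+4u}{(u+2)^2}$, $\ \frac u{\sqrt{1+u^2}}$ | $\frac32$ | $(1+t)^{-\nu}$ | $\nu\le\frac1{6n}$ | $\nu\le\frac1{3n}$ |

A schedule that is safe for the whole class is slow even on the simplest problem.

**Corollary 6.1.** *Suppose that a schedule makes (NN) globally convergent for every admissible mapping on $\mathbb R^n$. Take $F(x)=x$, whose NCP solution is $0$, and let $x_i^0\ge u_*r(0)$ for all $i$, where $\theta(u_*)=1/2$.*

(i) *If $k=1$, then $\|x(t)\|$ is not $O(1/\log t)$.*

(ii) *If $k>1$, then $\|x(t)\|$ is not $O(t^{-\nu})$ for any $\nu>1/(n\gamma)$. If also $n\ge5$ and the schedule is regular, the same holds for every $\nu>1/(2n\gamma)$.*

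**Proof.** The sign of $\phi_r(s,s)$ is that of $s-u_*r$. Thus $\dot x_i\ge0$ whenever $x_i\le u_*r$. Since $r$ is nonincreasing, $x_i(t)\ge u_*r(t)$ for all $t$. Each of the excluded rates would therefore hold for $r$, contrary to Theorem 5.1 or Theorem 5.2. □

The second network of [9] is the gradient flow of $\Psi_r(x)+\frac12\alpha^2r^2$ in the variables $(x,r)$:
$$\dot x=-\nabla\Psi_r(x),\qquad\dot r=-\partial_r\Psi_r(x)-\alpha^2r.\tag{6.1}$$
One might hope to make it globally convergent by adapting $\alpha$ during the run. However, the term $-\partial_r\Psi_r$ alone can reduce $r$ too quickly.

**Proposition 6.1.** *Let $n=1$ and $F(x)=g(x)-1$, which is monotone and admissible, with NCP solution $4+\sqrt3$. Let $\alpha$ in (6.1) be any function of time and state. Every absolutely continuous solution with $x(0)^2+r(0)^2<16$ and $r(0)>0$ satisfies $|x(t)|<4$ as long as $r$ remains positive.*

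**Proof.** For $|x|<4$, formula (2.1) gives $\Phi_r=-1-r\psi(x/r)/f_0<-1$. By homogeneity,
$$x\,\partial_x\Psi_r+r\,\partial_r\Psi_r=\Phi_r(\Phi_r+1)>0.$$
Hence $x^2+r^2$ decreases along (6.1), whatever the value of $\alpha$. □

## 7. Conclusions

The global stability theorem of [9] extends to a vanishing smoothing parameter only when the parameter vanishes slowly. The exact requirement is $(C_{2n})$ for $C^1$ mappings, when $n\ge5$ and the schedule is regular. It is $(C_n)$ for definable data in any dimension. In these classes, the generated functions with $k>1$ allow power schedules whose exponents are proportional to $(1-1/k)/n$, while those with $k=1$ allow no power schedule. This gives a worst-case reason for the preference for $\mathscr F_2$ reported in [9]. The criteria concern schedules fixed in advance, and do not restrict a procedure that solves each smoothed problem before reducing $r$.

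Some cases remain open for $k>1$. When $n\le4$ or the schedule is not regular, we have shown only that $(C_n)$ is necessary and $(C_{2n})$ is sufficient for the whole $C^1$ class. In addition, the mapping in Theorem 5.2 depends on the schedule, is only asserted to be $C^1$, and is shown to trap one trajectory rather than an open set. It would be interesting to find the exact exponent for mappings with Lipschitz Jacobian, which by our results lies between $n$ and $2n$.

## References

[1] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[2] B. Chen, P.T. Harker, Smooth approximations to nonlinear complementarity problems, SIAM J. Optim. 7 (1997) 403–420.

[3] C. Chen, O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996) 97–138.

[4] M. Haddou, P. Maheux, Smoothing methods for nonlinear complementarity problems, J. Optim. Theory Appl. 160 (2014) 711–729.

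[5] E.H. Osmani, M. Haddou, L. Abdallah, N. Bensalem, A new smoothing method for nonlinear complementarity problems involving $P_0$ function, arXiv:2202.10234, 2022.

[6] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[7] L.-Z. Liao, H. Qi, L. Qi, Solving nonlinear complementarity problems with neural networks: a reformulation method approach, J. Comput. Appl. Math. 131 (2001).

[8] J.-S. Chen, C.-H. Ko, S. Pan, A neural network based on the generalized Fischer–Burmeister function for nonlinear complementarity problems, Inform. Sci. 180 (2010) 697–711.

[9] J.H. Alcantara, J.-S. Chen, A new class of neural networks for NCPs using smooth perturbations of the natural residual function, J. Comput. Appl. Math. 407 (2022) 114092.

[10] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

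[11] H. Attouch, R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, J. Differential Equations 128 (1996) 519–540.

[12] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63–89.

[13] M. Gromov, Partial Differential Relations, Springer, Berlin, 1986.

[14] C. Bär, B. Hanke, Local flexibility for open partial differential relations, Comm. Pure Appl. Math. 75 (2022) 1377–1415.

[15] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[16] D. D'Acunto, K. Kurdyka, Bounds for gradient trajectories and geodesic diameter of real algebraic sets, Bull. London Math. Soc. 38 (2006) 951–965.

[17] A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, Ann. Inst. Fourier 67 (2017); arXiv:1412.8581.

[18] J. Moré, W. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.

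[19] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[20] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.
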